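# Secure Joint Communication and Sensing Beyond Physical Degradedness: A Constant-Factor Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The secrecy-distortion region of joint communication and sensing with perfect output feedback is known for physically-degraded and reversely-physically-degraded channels. For general channels without states, known bounds determine the secrecy capacity within a factor of two. We show that the loss of a constant factor is unavoidable. There is an absolute constant $\alpha>0$ such that no algorithm, given a finite channel with rational transition probabilities, can distinguish (i) that the secrecy capacity equals the ordinary capacity $C$ from (ii) that it is at most $(1-\alpha)C$. This holds for stochastically-degraded channels, whether or not the eavesdropper's output is fed back. Hence no computable characterization is accurate even to first order in the logarithm of the input alphabet size. With one binary state, it is also undecidable whether secrecy and sensing trade off at all. The alphabets are part of the input, and $\alpha$ is not made explicit.

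## I. Introduction

A joint communication and sensing (JCAS) transmitter uses one signal both to carry a message and to probe a target, and the target can listen. Günlü, Bloch, Schaefer, and Yener [1] model this situation by a state-dependent wiretap channel whose outputs are fed back. Their inner and outer bounds on the secrecy-distortion region meet when one receiver's observation is a physically degraded version of the other's. This assumption typically fails when the two links have independent noise, so one would like to know what can be said without it.

The question goes back to Ahlswede and Cai [2], who distill a key from the legitimate receiver's feedback. Further inner bounds appear in [3], [4]. Some non-degraded cases are solved, such as erasure channels with state feedback [5]. When an exact answer is out of reach, the usual substitute is a formula that is correct to first order, such as the secure degrees of freedom in [6].

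We show that no such substitute exists in general. Every computable estimate of the secrecy capacity is wrong by a fixed percentage on some channel. The channels we construct are stochastically degraded. In particular, the passage from physical to stochastic degradedness, which is used in [7] for Gaussian fading, is not valid for finite alphabets in general.

Uncomputability is known for secrecy capacity with certain continuous fading laws [8], for quantum capacity [9], and for Gaussian networks [10]. The last paper also reviews recent results for discrete relay and interference channels. Uncomputability, together with parallel copies of a channel, excludes a constant additive error. It still allows an error $o(\log|\mathcal X|)$, and it allows an algorithm for each fixed relative accuracy. Excluding these requires a gap that does not shrink as the instance grows. Wydaeghe [10] obtains an error linear in the number of nodes of a Gaussian network. Here there are three terminals and one message.

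Our starting point is the theorem of Bowen, Chapman, and Vidick [11], which strengthens $\mathrm{MIP}^*=\mathrm{RE}$ [12]. Its known translation into permutations [13] has a gap that depends on the instance. We give a translation with four unknown permutations, one fixed list of relations, and an absolute gap. It uses the long code [14] in a manner close to [10, Lemma 6], and expanders as in [15].

The channel then exploits an idea from [5]: resending a bit that the eavesdropper already knows leaks nothing. We prove that every nearly optimal code resends bits in this way, so that it defines permutations, and the leakage measures how well they satisfy the relations. Xiao [9] also recovers permutations by varying erasure probabilities, and our Lemma 3 is a result of the same kind.

## II. Problem Definition

We use the model of [1], with finite alphabets, i.i.d. states $(S_1,S_2)$, and a memoryless channel $P_{Y_1Y_2|S_1S_2X}$. The message $M$ is uniform on $\mathcal M$. The input $X_i$ is computed from $M$, the feedback $(Y_1^{i-1},Y_2^{i-1})$, and local randomness. The legitimate receiver observes $Y=(Y_1,S_1)$ and the eavesdropper (Eve) observes $Z=(Y_2,S_2)$. The states are estimated from $(X^n,Y_1^n,Y_2^n)$. Logarithms are binary and $[n]=\{1,\dots,n\}$.

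**Definition 1.** A tuple $(R,D_1,D_2)$ is *achievable* if, for every $\delta>0$, some code has rate at least $R-\delta$, error probability at most $\delta$, leakage $I(M;Z^n)\le\delta$, and expected per-letter distortions at most $D_j+\delta$. These tuples form the region $\mathcal R_{\mathrm{POF}}$. The largest achievable $R$ is the secrecy capacity $C_s$. ◊

Let $C_s^{\mathrm B}$ be the secrecy capacity when the encoder ignores $Y_2$, and let $C=\max_{P_X}I(X;Y)$. Then $C_s^{\mathrm B}\le C_s\le C$.

**Definition 2.** A channel is *stochastically degraded* if $P_{Z|X}$ is the cascade of $P_{Y|X}$ with some channel. A code of length $n$ is *$\delta$-good* if
$$\log|\mathcal M|\ge(1-\delta)nC,\qquad \Pr[M\ne\widehat M]\le\delta,\qquad I(M;Z^n)\le\delta nC. \qquad ◊$$

**Remark 1.** For constant states, $\mathcal R_{\mathrm{POF}}$ is the product of $[0,C_s]$ with a quadrant, and $C_s^{\mathrm B}$ is the capacity studied in [2]. Moreover, $\mathcal R_{\mathrm{POF}}$ is the section $R_1=0$ of the partial-secrecy region of [1]. The results below therefore apply to both regions.

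## III. Inapproximability for JCAS with Perfect Output Feedback

**Theorem 1.** There are a constant $\alpha>0$ and an algorithm that maps each Turing machine to a finite channel with the following properties. The channel has rational transition probabilities and constant states, is stochastically degraded, and satisfies $C=\frac23\log|\mathcal X|$ and $\log|\mathcal Z|=O(C)$. Moreover:

1. If the machine halts, then $C_s^{\mathrm B}=C_s=C$.
2. If it does not halt, then there is no $\alpha$-good code of any length. In particular, $C_s\le(1-\alpha)C$.

Theorem 1 follows from Propositions 2 and 3 in Section V. The alphabets can be made larger than any prescribed size.

**Corollary 1.** On finite stochastically-degraded channels with rational transition probabilities, no algorithm estimates $C_s$ with relative error below $\alpha/2$, or with additive error below $\frac\alpha3\log|\mathcal X|$. For every algorithm that enumerates valid upper bounds on $C_s$, there is such a channel with $C_s\le(1-\alpha)C$ for which none of the bounds is below $C$. The same holds for $C_s^{\mathrm B}$.

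*Proof.* Either estimate would have error below $\alpha C/2$ on the channels of Theorem 1, and would decide halting. If the second claim failed, the non-halting machines could be enumerated. ∎

This covers every single-letter or finite-letter formula whose number of letters and cardinality bounds are computable and whose value can be evaluated numerically.

**Remark 2.** Only the value of the constant in Theorem 1 can be improved. For constant states, let $H^*=\max_{P_X}H(Y|Z)$. Then [1, Proposition 4] gives $C_s\le\min\{C,H^*\}$. In [1, Proposition 3], let $V$ equal a capacity-achieving input with probability $1/2$, and otherwise let $V$ be a blank symbol while $X$ attains $H^*$. This gives $C_s\ge\frac12\min\{C,H^*\}$.

We next state the consequence for sensing.

**Corollary 2.** There is $\alpha'>0$ with the following property. For finite rational channels with constant $S_1$, uniform binary $S_2$, and Hamming distortions, no algorithm distinguishes
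$$(C,0,0)\in\mathcal R_{\mathrm{POF}}\qquad\text{from}\qquad((1-\alpha')C,\,0,\,\alpha')\notin\mathcal R_{\mathrm{POF}},$$
even under the promise that $(C,0,\frac12)\in\mathcal R_{\mathrm{POF}}$.

*Proof.* Add to the channel of Theorem 1, with outputs $(Y,Z)$, an input bit that turns a beam on or off. Let $Y_1=Y$. Let $Y_2=(Z,S_2)$ if the beam is on, and let $Y_2$ be an erasure otherwise. Keeping the beam off achieves $(C,0,\frac12)$. If the machine halts, keeping it on achieves $(C,0,0)$.

Suppose that $((1-\alpha')C,0,\alpha')$ is achievable. A code as in Definition 1 has the beam off in at most $2(\alpha'+\delta)n$ uses on average. Run it on the original channel, simulating $S_2$ and the erasures at the encoder. The leakage grows by at most $2(\alpha'+\delta)n\log|\mathcal Z|$. For small $\alpha'$ and $\delta$ the resulting code is $\alpha$-good, so the machine halts. ∎

## IV. A Permutation Problem with an Absolute Gap

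For permutations $g,g'$ of a finite set, let $\mathrm{agr}(g,g')$ be the fraction of points on which they agree, and let $\mathrm{fix}(g)=\mathrm{agr}(g,\mathrm{id})$.

We use group words in four *free* letters $\sigma_1,\dots,\sigma_4$ and finitely many *wired* letters. An *instance* is a finite set $\mathcal P$ together with a permutation of $\mathcal P$ for each wired letter. The wired letters act on $\mathcal N=\mathcal P\times[n]$ through the first coordinate. The free letters may be any permutations of $\mathcal N$. For a list $\mathcal W$ of words, define
$$\mathrm{def}(\sigma)=\sum_{w\in\mathcal W}\big(1-\mathrm{fix}(w)\big)+\big[1+\mathrm{fix}(\sigma_3\sigma_4)-\mathrm{fix}(\sigma_3)-\mathrm{fix}(\sigma_4)\big].\tag{1}$$
The bracket is at least the fraction of points moved by both $\sigma_3$ and $\sigma_4$, and it vanishes if there are no such points.

**Proposition 1.** There are a fixed set of wired letters, a fixed finite list $\mathcal W$, a constant $\delta_0>0$, and an algorithm that maps each Turing machine to an instance such that the following holds. If the machine halts, then $\mathrm{def}(\sigma)=0$ for some $n$ and $\sigma$. Otherwise $\mathrm{def}(\sigma)\ge\delta_0$ for all $n$ and $\sigma$.

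See Section VI-A for the proof. Both conclusions are preserved if $\mathcal P$ is replaced by several disjoint copies of itself.

We next rewrite (1) in a form that a channel can measure. A *class* $c$ has three *corner maps* $\pi_{c,1},\pi_{c,2},\pi_{c,3}$, which are permutations of $\mathcal N$. Its *side* $kl\in\{12,23,13\}$ is $\pi_{c,l}\pi_{c,k}^{-1}$. Write $\mathrm{agr}_{kl}(c,c')$ for the agreement of the sides $kl$ of two classes.

Let $\mathcal G$ be the set of reduced words up to a fixed length that covers all words in (1). Take a class $(g,h)$ whenever $g,h,hg\in\mathcal G$, and label its sides $12,23,13$ by $g,h,hg$. If $g$ is the identity or a wired letter, the class $(g,1)$ is *wired*, with prescribed corner maps $(\mathrm{id},g,g)$. The other classes are *free*, and we call them *positive*.

We list weighted comparisons as follows, where $\Lambda$ is a large integer.

- Two classes that have the same label on the same side, and are not both wired, are *tied*: they are compared on that side with weight $\Lambda$.
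- For each term $\pm\mathrm{fix}(g)$ of $-\mathrm{def}$, add two free classes, called *positive* or *negative* according to the sign. On side $12$, tie one to $(g,1)$, tie the other to $(1,1)$, and compare the two with weight $\pm1$.

Two labels of a class determine the third, so each pair of classes is compared at most once. A weight is negative exactly when both classes are negative. Let $\mathcal C$ be the set of all classes and let $\Phi(\pi)$ be the weighted sum of the listed agreements.

**Lemma 1.** There are absolute constants $\Lambda$ and $\Phi_0$ such that $\Phi(\pi)=\Phi_0$ for some $n$ and $\pi$ if the machine halts, and $\Phi(\pi)\le\Phi_0-\delta_0$ for all $n$ and $\pi$ otherwise.

*Proof.* Given $\sigma$, give the class $(g,h)$ the corner maps $(\mathrm{id},g,hg)$, and let each added class copy the class to which it is tied. All ties hold, so $\Phi=\Phi_0-\mathrm{def}(\sigma)$ for a constant $\Phi_0$.

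Conversely, let $\delta$ be the sum of $1-\mathrm{agr}$ over all ties, and let $\bar g$ be side $12$ of $(g,1)$. We use the normalized Hamming distance, which is invariant under multiplication on either side. Every side labeled $1$ is within $\delta$ of the identity. Passing through $(g,1)$ and $(1,g)$ shows that every side labeled $g$ is within $4\delta$ of $\bar g$. The class $(g,h)$ then shows that $\overline{hg}$ is within $12\delta$ of $\bar h\bar g$.

By induction on the length, $\bar g$ is within $O(\delta)$ of the word $g$ evaluated at $\bar\sigma_1,\dots,\bar\sigma_4$ and the wired permutations. Hence $\Phi\le\Phi_0-\mathrm{def}(\bar\sigma)-\Lambda\delta+O(\delta)$, with an implied constant independent of $\Lambda$. Choose $\Lambda$ larger than this constant. ∎

## V. Binary Linear JCAS Channel

A *port* is a pair $p=(c,k)\in\mathcal C\times[3]$, and $k$ is its *type*. Number the ports $1,\dots,d$ and fix rationals $1>t_1>\dots>t_d>\frac12$. The channel has further rational parameters $\eta$, $\epsilon$, $\kappa$, and $\lambda^k_{cc'}$. None of them depends on the machine. We replicate $\mathcal P$ so that $\kappa|\mathcal P|$ is an integer.

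The input is $X=(A^0,A^1,G)$, where each part is a binary array indexed by $[d]\times\mathcal P$. The channel draws a fair bit $\theta$ and a uniform string $K$ of $\kappa|\mathcal P|$ bits. Put $B=A^\theta$ and $T=A^{1-\theta}$. The legitimate receiver observes
$$Y=(\theta,B,G,K).$$

Eve observes $\theta$, a random list of linear forms in $(T,G)$, and their values. The list is called the *pattern*. It is generated by the following independent choices for each $j\in\mathcal P$.

- **(a)** For each port $p$, show $T_p(j)$ with probability $t_p$, and show $G_p(j)$ with probability $t_p$.
- **(b)** For each type $k$, activate a switch with probability $\eta$. If it is active, select at most one pair $\{c,c'\}$, each with probability $\lambda^k_{cc'}$, and show $T_{c,k}(j)\oplus T_{c',k}(j)$.
- **(c)** For each class $c$, activate a switch with probability $\eta$. If it is active, show the following. For a wired class $(g,1)$, show $T_{c,1}(j)$, $T_{c,2}(gj)$, and $T_{c,3}(gj)$. For a positive class, show all three bits $G_{c,k}(j)$. For a negative class, show one of these three, chosen uniformly.
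- **(d)** With probability $\epsilon$, show one *probe* $G_{c,k}(j)\oplus G_{c,l}(j)$, for a uniformly chosen free class $c$ and side $kl$.

We have $\log|\mathcal X|=3d|\mathcal P|$, $C=2d|\mathcal P|$, and $\log|\mathcal Z|=O(|\mathcal P|)$. The channel is stochastically degraded: from $Y$, output $1-\theta$ and a fresh pattern evaluated at $(B,G)$.

Over $n$ uses, the arrays are indexed by $[d]\times\mathcal N$. Put $N=|\mathcal N|$. A *routing* is a relation
$$G_p(j)=T_p(\pi_p(j))\oplus b_p(j)\qquad\text{for all }p,j,\tag{2}$$
where each $\pi_p$ is a permutation of $\mathcal N$ and $b$ is a fixed array. Under (2), Eve's forms are affine in $T$, and ranks and spans refer to their linear parts. We define $\Phi(\pi)$ by using the $\pi_p$ of the free classes as their corner maps.

**Lemma 2.** For every rational $\eta\in(0,1)$ there are rational $\lambda^k_{cc'}$ and rationals $h_0,h_1,\beta>0$, independent of the instance and of $n$, such that for every routing:

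1. The forms (a)–(c) have expected rank $Nh_0$.
2. A uniformly chosen probe lies outside their span with probability $h_1-\beta\Phi(\pi)$.

*Proof.* Call the bits $(T_{c,k}(j))_{c\in\mathcal C}$ the *cell* $(k,j)$. Each form in (a)–(c) involves one cell. The choices that affect a given cell are independent, and their law does not depend on $\pi$. This proves the first claim.

The two bits of a probe of class $c$ lie in different cells $(k,j)$ and $(l,j')$. The probe is therefore in the span exactly when both bits are. Let $u_{c'}$ indicate that rules (a) and (c) show neither $T_{c',k}(j)$ nor its copy in $G$. Let $L_{c'}$ indicate that rule (b) shows the pair $\{c,c'\}$ in this cell. The indicator that the first bit is outside the span is
$$v=u_c\Big(1-\sum_{c'\ne c}L_{c'}(1-u_{c'})\Big).$$
Define $u'$, $L'$, and $v'$ likewise for the second cell. The probability we need is $\mathbb E[v+v'-vv']$.

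The pairs $(u_{c'},u'_{c'})$ for different classes, the vector $L$, and the vector $L'$ are independent. The only part of $\mathbb E[v+v'-vv']$ that depends on $\pi$ is therefore
$$-\,\mathbb E[u_cu'_c]\sum_{c'\ne c}\eta^2\lambda^k_{cc'}\lambda^l_{cc'}\,\mathrm{Cov}(u_{c'},u'_{c'}).$$
The covariance is zero unless side $kl$ of $c'$ maps $j$ to $j'$. In that case it equals $r_{c'}m_{c'}$, where $m_{c'}=\mathbb E[u_{c'}u'_{c'}]>0$ is a constant for the given side. Here $r_{c'}=\eta$ for wired and positive classes, and $r_{c'}=-\eta^2/(9-6\eta)$ for negative classes.

After averaging over probes, the coefficient of $-\mathrm{agr}_{kl}(c,c')$ is $\lambda^k_{cc'}\lambda^l_{cc'}$ times a positive rational times a further factor. This factor is $r_c+r_{c'}$ if both classes are free and $\eta$ if one is wired. It is nonzero, and it is negative exactly when both classes are negative.

For each comparison, set $\lambda$ to zero on the third type and choose the other two values so that the coefficient is $\beta$ times the weight. Set all remaining $\lambda$ to zero. For small $\beta$, these values can be chosen to sum to at most one for each type. ∎

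We set
$$\kappa=h_0+\epsilon(h_1-\beta\Phi_0).\tag{3}$$
This is positive, because $h_1-\beta\Phi_0$ is a probability in any halting instance.

**Proposition 2 (Inner Bound).** For all rational $\eta,\epsilon\in(0,1)$, if the machine halts, then $C_s^{\mathrm B}=C$.

**Proposition 3 (Outer Bound).** There are absolute positive rationals $\eta,\epsilon,\alpha$ such that, if the machine does not halt, the channel has no $\alpha$-good code.

## VI. Proofs for Propositions 1–3

### A. Permutation Gap

We use three known results. A *tailored game* has a rational distribution on finitely many question pairs $e=(x,y)$, binary vectors as answers, and winning sets $\Omega_e$. Some answer coordinates are called *readable*. For each value $r$ of the readable coordinates of both answers, the winning pairs with that value form an affine space $\Omega_{e,r}$ over $\mathbb F_2$, possibly empty.

A strategy assigns to each question a projective measurement $(P^x_a)_a$ on one finite-dimensional space. Its value is $\mathbb E_e\sum_{(a,b)\in\Omega_e}\mathrm{tr}(P^x_aP^y_b)$. The trace is normalized, and $\|F\|^2=\mathrm{tr}(F^*F)$.

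- **(G)** [11, Theorems 1.1 and 2.31] From a Turing machine one can compute a tailored game with the following properties. If the machine does not halt, every strategy has value at most $1/2$. If it halts, there is a strategy of value $1$ whose measurements commute on each possible question pair. In this strategy, the observable of each answer coordinate is a signed permutation matrix, which is diagonal if the coordinate is readable.
- **(E)** A fixed number of permutations of any finite set can be chosen so that, for every function $F$ on the set, $\Pr[F(u)\ne F(v)]=O(\Pr[F(u)\ne F(\rho u)])$. Here $u,v$ are independent and uniform, and $\rho$ is a random one of the permutations. This is edge expansion [16] applied to the level sets of $F$. Such permutations can be found by exhaustive search.
- **(O)** [17] If $Q_a\succeq0$, $\sum_aQ_a=I$, and $\sum_a\|Q_a\|^2\ge1-\delta$, then a projective measurement on the same space satisfies $\sum_a\|P_a-Q_a\|^2\le9\delta$.

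*Proof of Proposition 1.* **Construction.** Let $\mathcal F_e$ be the vector space of functions $\Omega_e\to\mathbb F_2$ that are affine on each $\Omega_{e,r}$. It is a direct sum over $r$.

Draw a *seed* $(e,x,\varphi,\chi,g,f)$ as follows. Draw $e$, and let $x$ be a uniformly chosen endpoint. Then draw, independently and uniformly, a linear function $\varphi$ of the answer to $x$, a Boolean function $\chi$ of $r$, and $g,f\in\mathcal F_e$. We regard $\varphi$ as an element of $\mathcal F_e$. Let $\Sigma$ list the seeds with multiplicities proportional to their probabilities.

Put $\mathcal P=\Sigma\times\mathcal L\times\{\pm\}$ with $|\mathcal L|=2^{|\Sigma|}$. Over the $m$th seed, cut $\mathcal L$ into *blocks* of size $2^m$. The wired letters are:

- the sign flip $J$;
- the maps $\rho_1,\dots,\rho_4$ of $\Sigma$ that add $g_1=1$, $g_2=\varphi$, $g_3=\chi g$, and $g_4=(1-\chi)g$, respectively, to $f$;
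- expanders $\mathcal E_0$ as in (E), acting on the $\mathcal L$-coordinate within each block;
- expanders $\mathcal E_1,\mathcal E_2,\mathcal E_3$, acting on $\Sigma$ within the sets of seeds with equal $(e,f)$, equal $(x,\varphi)$, and equal $(e,\chi,g)$, respectively.

The list $\mathcal W$ expresses the following relations. All free letters commute with $\mathcal E_0$. The letter $\sigma_1$ commutes with $\mathcal E_1$, the letter $\sigma_2$ with $\mathcal E_2$ and $J$, and $\sigma_3,\sigma_4$ with $\mathcal E_3$. Finally,
$$\rho_1^{-1}\sigma_1\rho_1=J\sigma_1,\qquad\rho_m^{-1}\sigma_1\rho_m=\sigma_m\sigma_1\quad(m=2,3,4).\tag{4}$$

**Halting case.** Take the strategy from (G), on $\mathbb C^n$, and define
$$U_e(f)=\sum_{(a,b)\in\Omega_e}(-1)^{f(a,b)}P^x_aP^y_b.$$
This is a representation of $\mathcal F_e$ with $U_e(1)=-I$, and $U_e(\varphi)$ depends only on $(x,\varphi)$. Each value $r$ corresponds to an invariant coordinate subspace, on which $U_e(f)$ is a product of coordinate observables up to sign. Thus $U_e(f)$ is a signed permutation matrix, which we view as a permutation of $\{\pm\}\times[n]$.

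Over each seed, let $\sigma_1$ act as $U_e(f)$, and let $\sigma_m$ act as $U_e(g_m)$ for $m\ge2$, trivially on $\mathcal L$. All relations hold. No point is moved by both $\sigma_3$ and $\sigma_4$, so $\mathrm{def}(\sigma)=0$.

**Non-halting case.** Suppose that $\mathrm{def}(\sigma)\to0$ along a sequence of non-halting instances.

Fix a free letter $\sigma_m$. On each block, apply (E) to the function that returns the block of $\sigma_m(u)$. If this block is smaller than that of $u$, then at least half of the block of $u$ is sent elsewhere. Hence only an $o(1)$ fraction of points is sent to smaller blocks. The same holds for $\sigma_m^{-1}$. After changing an $o(1)$ fraction of its values, $\sigma_m$ therefore preserves the seed.

Next apply (E) to $\mathcal E_1,\mathcal E_2,\mathcal E_3$, separately at each point of $\mathcal L\times\{\pm\}\times[n]$, and choose a best representative in each set of seeds. After another $o(1)$ change, $\sigma_1$ acts over each seed by a permutation matrix $U_e(f)$. Likewise, $\sigma_2,\sigma_3,\sigma_4$ act by matrices $V_2,V_3,V_4$ that do not depend on $f$, and $V_2$ depends only on $(x,\varphi)$. Put $V_1=J$.

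For a linear functional $s$ on $\mathcal F_e$, let $\widehat U_s=\mathbb E_f(-1)^{s(f)}U_e(f)$ and $Q_s=\widehat U_s\widehat U_s^*$. Parseval's identity gives $\sum_sQ_s=I$, and with (4) it gives
$$\mathbb E\sum_s\big\|\big(V_m-(-1)^{s(g_m)}\big)\widehat U_s\big\|^2=o(1),\qquad m=1,\dots,4.\tag{5}$$

The bracket in (1) gives $\mathbb E\|(I-V_3)(I-V_4)\|^2=o(1)$. Multiplying by $\widehat U_s$ and using (5) twice, we obtain
$$\mathbb E\sum_s\mathrm{tr}(Q_s)\,\mathbb 1\{s(g_3)=s(g_4)=1\}=o(1).$$
If $s$ is nonzero on two summands of $\mathcal F_e$, this event has probability at least $1/8$ over $(\chi,g)$. If $s$ is nonzero on just one summand and $s(1)=1$, then $s$ is evaluation at a winning pair.

Let $\bar Q_s$ be the compression of $Q_s$ to the $(-1)$-eigenspace of $J$, and renormalize the trace. By (5) with $m=1$, the outcomes with $s(1)=0$ have weight $o(1)$. So the measurement $(\bar Q_s)$ returns evaluation at a winning pair with average probability $1-o(1)$.

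Restricting $s$ to linear functions of either answer defines answers $a(s)$ and $b(s)$. Let $\bar Q^{e,x}_a=\sum_{s:a(s)=a}\bar Q_s$. We have
$$\sum_s(-1)^{s(\varphi)}Q_s=\mathbb E_f\,U_e(f+\varphi)U_e(f)^*,$$
and by (4) this is within $o(1)$ of $V_2$ in mean square. Since $V_2$ nearly commutes with $J$, its compression has mean squared norm $1-o(1)$.

By Parseval's identity in $\varphi$, the family $(\bar Q^{e,x}_a)_a$ is close to a family that depends only on $x$ and has total squared norm $1-o(1)$. Applying (O) at the best $e$ for each $x$ gives projective measurements with $\mathbb E\sum_a\mathrm{tr}(P^x_a\bar Q^{e,x}_a)=1-o(1)$.

Finally, regard $R=(\bar Q_s^{1/2})_s$ as a unit vector of matrices. Let $E_a$ keep its components with $a(s)=a$, and let $F_b$ keep those with $b(s)=b$. Then $\mathbb E\sum_a\|(P^x_a-E_a)R\|^2=o(1)$, and similarly for $P^y_b$ and $F_b$. Since $E_a$ and $F_b$ commute with left multiplication,
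$$\mathbb E\sum_{a,b}\|(P^x_aP^y_b-E_aF_b)R\|^2=o(1).$$
Also $\|P^x_aP^y_bR\|^2=\mathrm{tr}(P^x_aP^y_b)$. The strategy therefore has value $1-o(1)$, which contradicts (G). ∎

### B. Inner Bound

*Proof of Proposition 2.* Take $n$ and $\pi$ with $\Phi(\pi)=\Phi_0$, and use $\ell+1$ rounds of $n$ channel uses. In the first $\ell$ rounds, fill $A^0$ and $A^1$ with fresh message bits. Feedback identifies the undelivered array $T$, which is sent as $G$ in the next round according to (2) with $b=0$. Unused inputs are zero.

The receiver decodes $2dN\ell$ bits without error. By Lemma 2, subadditivity over the probes, and (3), the leakage is at most $\kappa N\ell$. The strings $K$ are independent of the message and of Eve's observation. Hence the outputs $\mathbf Y,\mathbf Z$ of this code satisfy
$$H(\mathbf Y|\mathbf Z)\ge2dN\ell+\kappa N(\ell+1)-\kappa N\ell\ge2dN\ell.$$

We now encrypt as in [2]. A *frame* consists of $m$ independent runs of this code. Fix a small $\gamma>0$. By privacy amplification [18, Ch. 17], there is a function $W$ of the receiver's frame output, with $L=\lfloor m(2dN\ell-\gamma)\rfloor$ bits, whose entropy given Eve's frame output is $L-o(1)$ as $m\to\infty$. Both legitimate parties know $W$.

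The first frame carries random bits. Frame $i\ge2$ carries $M_i\oplus W_{i-1}$, padded with random bits, where the $M_i$ are independent uniform $L$-bit messages. The frames are then i.i.d.

The frames from $i$ on determine $M_i\oplus W_{i-1}$ and all later messages. Conditioning on these frames shows that $M_i$ has entropy $L-o(1)$ given the later messages and all of Eve's observations. So the total leakage vanishes for any fixed number of frames. Letting this number and $\ell$ grow, and $\gamma\to0$, gives rate $2d|\mathcal P|=C$. ∎

### C. Recovery of a Permutation

Let $\mathcal A_s$ denote a random index set, independent of the other variables, that contains each index independently with probability $s$. Entropies of subsamples are conditioned on these sets. We use the following standard fact.

- **(S)** The derivative of $s\mapsto H(V_{\mathcal A_s}|F)$ is $\sum_jH(V_j|V_{\mathcal A_s\setminus j},F)$, which is nonincreasing in $s$. The function is thus concave, and it is at least $sH(V|F)$.

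**Lemma 3.** Fix $t\in(0,1)$. Consider a sequence of triples $(\Theta,T,G)$ with $T,G\in\{0,1\}^N$, and condition all entropies on $\Theta$. Suppose that $H(T)$, $H(G)$, and $H(T,G)$ are all $N+o(N)$, and that for independent sets
$$H(T_{\mathcal A'_t},G_{\mathcal A_t})\le(2t-t^2)N+o(N).$$
Then there are a random permutation $\pi$ and a random string $b$ with $G_i=T_{\pi(i)}\oplus b_i$ for all $i$ and $I(\pi,b;T,G|\Theta)=o(N)$.

*Proof.* **Step 1: Predictions are nearly Boolean.** The function
$$\tfrac1NH(T_{\mathcal A'_{s'}},G_{\mathcal A_s})-(s+s'-ss')$$
is concave in each variable. It is $o(1)$ at the corners of $[0,1]^2$ and at most $o(1)$ at $(t,t)$. Its absolute value is therefore bounded everywhere by some positive $\nu=o(1)$.

Let $U$ consist of $\Theta$, a set $\mathcal A'_{\sqrt\nu}$, and the bits of $T$ on that set. Then $H(T|U)$ and $H(G|U)$ are $N-o(N)$. By (S), bounding the derivative at $s'=\sqrt\nu$ by the slope of the chord from $0$,
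$$\tfrac1N\sum_jH(T_j|U,G_{\mathcal A_s})\le1-s+o(1).\tag{6}$$
Error terms in Steps 1 and 2 are uniform in the densities.

Put $\tau_j=(-1)^{T_j}$, $\xi_i=(-1)^{G_i}$, and $a_j(\mathcal A)=\mathbb E[\tau_j|U,G_{\mathcal A}]$. From now on, expectations include a uniform index $j$. Let $q(s)=\mathbb E\,a_j(\mathcal A_s)^2$. The power series of the binary entropy function $H_b$ gives
$$\tfrac12y^2\le1-H_b\big(\tfrac{1+y}2\big)\le y^2-\tfrac14y^2(1-y^2).\tag{7}$$
With (6), this yields $q(s)\ge s+\frac14\mathbb E[a_j^2(1-a_j^2)]-o(1)$.

For disjoint $\mathcal A,\mathcal B$ we have $\mathbb E[a_j(\mathcal A)a_j(\mathcal B)]=o(1)$. Indeed, let $T'$ be a conditionally independent copy of $T$ given $(U,G_{\mathcal A})$. Then
$$H(T'|U,G_{\mathcal B})\ge H(T|U)-I(G_{\mathcal A};G_{\mathcal B}|U)=N-o(N),$$
so $\mathbb E[(-1)^{T'_j}a_j(\mathcal B)]=o(1)$ by (7).

Expanding $\mathbb E(\tau_j-a_j(\mathcal A_s)-a_j(\mathcal A_s^c))^2\ge0$ now gives $q(s)+q(1-s)\le1+o(1)$. Hence $q(s)=s+o(1)$ and $\mathbb E[a_j^2(1-a_j^2)]=o(1)$. If $\mathcal A,\mathcal B$ are two parts of an i.i.d. partition of the indices, it also follows that $a_j(\mathcal A\cup\mathcal B)-a_j(\mathcal A)-a_j(\mathcal B)\to0$ in mean square.

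Let $\psi(\mathcal A)=\mathbb 1\{\tau_ja_j(\mathcal A)>\frac12\}$. Since $\mathbb E[a_j^2(\tau_j-a_j)^2]=\mathbb E[a_j^2(1-a_j^2)]$, we have $\tau_ja_j-\psi\to0$ in mean square. Thus $\mathbb E\psi(\mathcal A_s)=s+o(1)$, and with probability $1-o(1)$,
$$\psi([N])=1,\qquad\psi(\mathcal A\cup\mathcal B)=\psi(\mathcal A)+\psi(\mathcal B).\tag{8}$$

**Step 2: One coordinate decides.** Fix a typical value of $(j,T,G,U)$, and split $[N]$ uniformly into eight parts. By (8), with high probability exactly one part has $\psi=1$, and $\psi$ of a union of parts indicates whether that part is included. By symmetry, this part is uniform among the eight.

Comparing the union of parts 1–4 with that of parts 2–5 shows that $2\psi-1$ has mean $o(1)$ and noise stability $\frac12+o(1)$ at correlation $\frac12$. Its Fourier weight on degree one is therefore $1-o(1)$. The Friedgut–Kalai–Naor theorem [19] states that a Boolean function with degree-one weight $1-\delta$ is $O(\delta)$-close to a coordinate or its negation. Call this coordinate $i^*$.

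For $s\le\frac12$, couple $\mathcal A_s\subseteq\mathcal A_{1/2}$. By (8), $\psi(\mathcal A_s)\le\psi(\mathcal A_{1/2})$ with high probability. This excludes the negation: $\psi(\mathcal A_{1/4})=1$ has probability $\frac14+o(1)$, and given $\mathcal A_{1/4}$, the set $\mathcal A_{1/2}$ contains $i^*$ with probability at least $\frac13$.

If $i^*\notin\mathcal A_s$, then $i^*\notin\mathcal A_{1/2}$ with conditional probability at least $\frac12$. Hence $\psi(\mathcal A_s)\le\mathbb 1\{i^*\in\mathcal A_s\}$ with high probability. The two sides have the same mean up to $o(1)$, so
$$\Pr\big[\psi(\mathcal A_s)\ne\mathbb 1\{i^*\in\mathcal A_s\}\big]=o(1).\tag{9}$$

**Step 3: A small sample determines a matching.** The index $i^*$ may depend on all of $(T,G)$, and we must remove this dependence. Fix a small $\zeta>0$. By the mean value theorem, we can eventually choose $s\in[\zeta^2,2\zeta^2]$ with $q'(s)\le2$. With $\mathcal A=\mathcal A_s$, this says
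$$\mathbb E\sum_i\big(a_j(\mathcal A\cup i)-a_j(\mathcal A\setminus i)\big)^2\le2.$$

Call $i\notin\mathcal A$ a *jump* for $j$ if $|a_j(\mathcal A)|\le\zeta$ and $|a_j(\mathcal A\cup i)|\ge1-\zeta$. The expected number of jumps is at most $8$. At a jump, the sign of $a_j(\mathcal A\cup i)$ differs from $\tau_j$ with conditional probability at most $\zeta/2$. So some jump has the wrong sign with probability at most $4\zeta$.

The index $i^*$ is independent of $\mathcal A$, and $\mathcal A\cup i^*$ has the law of $\mathcal A$ conditioned on an event of probability $s$. By (9), $i^*$ is a jump with probability $1-s-o(1)$.

Let $W=(U,\mathcal A,G_{\mathcal A})$, and let $\mathcal I$ be the set of $i\notin\mathcal A$ with $|\mathbb E[\xi_i|W]|>\zeta$. Since $H(G|W)\ge(1-s)N-o(N)$, (7) gives $\mathbb E|\mathcal I|=o(N)$. Therefore $H(T|W,G_{\mathcal I})\ge(1-s)N-o(N)$.

Predict $\tau_j$ by the sign at its first jump in $\mathcal I$, and by $0$ if there is none. This predictor is a function of $(W,G_{\mathcal I})$, so by (7) its correlation with $\tau_j$ is at most $2\zeta+o(1)$. A jump in $\mathcal I$ thus occurs with probability at most $10\zeta+o(1)$.

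With probability $1-O(\zeta)$ there is consequently a jump $i\notin\mathcal I$. The observed value of $\xi_i$ then has conditional probability $\mu\ge(1-\zeta)/2$ given $W$, and
$$|\mathbb E[\tau_j\xi_i|W]|=|2\mu\,a_j(\mathcal A\cup i)-a_j(\mathcal A)|\ge1-3\zeta.$$

For each $j$, choose the index $\iota(j)$ and the sign that maximize this conditional correlation. They depend only on $W$, and they predict $T_j$ from $G_{\iota(j)}$ with average error $O(\zeta)$. The string $T$ is determined by $W$, the error string, and the bits of $G$ on the image of $\iota$. The image therefore has expected size $(1-O(H_b(\zeta)))N$.

Modify $\iota$ as little as possible to make it a permutation, let $\pi=\iota^{-1}$, and include the signs and the new errors in $b$. Then $(\pi,b)$ is a function of $W$ and of an error string whose mean density tends to zero with $\zeta$. Also $I(W;T,G|\Theta)\le(s+o(1))N$. Letting $\zeta\to0$ slowly proves the lemma. ∎

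### D. Outer Bound

*Proof of Proposition 3.* Consider a $\delta$-good code of length $n$. Put $\Theta=\theta^n$ and $\mathsf H(\cdot)=H(\cdot|\Theta)/N$, and define $\mathsf I$ likewise. The symbol $\gamma$ denotes quantities that tend to zero with $\delta$, uniformly in the instance and in $n$.

**Constraints on a good code.** By Fano's inequality, $H(M|Y^n)\le\gamma N$ and $I(M;Y^n)\ge(2d-\gamma)N$. Since $(\Theta,K^n)$ is independent of $M$,
$$\mathsf H(B,G)\ge2d-\gamma.\tag{10}$$
The chain rule also gives $\sum_iH(B_i,G_i|M,Y^{i-1},\theta_i)\le\gamma N$. The coin $\theta_i$ is fair and independent of the past and of $X_i$, so
$$\sum_iH(X_i|M,Y^{i-1})\le2\gamma N.\tag{11}$$

For a set $Q$ of ports, the same symmetry gives $H(T_{Q,i}|T_Q^{i-1},\theta^i)=H(B_{Q,i}|T_Q^{i-1},\theta^i)$. Summing over time and using (10),
$$\mathsf H(T_Q)\ge\mathsf H(B_Q|T_Q)\ge|Q|-\gamma-\mathsf H(T_Q|G).\tag{12}$$

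Let $\Xi$ be Eve's patterns and $\mathsf O$ the values shown. We have
$$H(\mathsf O|\Theta,\Xi)=H(Y^n,\mathsf O|\Theta,\Xi)-H(Y^n|Z^n)\overset{(a)}\le(\kappa+\gamma)N,$$
where $(a)$ follows from $H(Y^n|\Theta)\le(2d+\kappa)N$, from $H(X^n|Y^n)\le\gamma N$, and from $H(Y^n|Z^n)\ge H(M|Z^n)-H(M|Y^n)$.

The inputs may depend on $\Xi$ through the feedback. However, $\Xi$ is independent of $(M,\Theta,K^n)$, so (11) gives $I(\Xi;X^n,\Theta)\le2\gamma N$. Moreover, $\Xi$ has $N$ independent coordinates. By Marton's transportation inequality [20], there is a pattern with the same law, independent of $(X^n,\Theta)$, that differs from $\Xi$ in at most $\sqrt{2\gamma}\,N$ coordinates on average.

Each coordinate, together with its values, has a bounded alphabet. By Fano's inequality, using the new pattern changes $H(\mathsf O|\Theta,\Xi)$ by at most $\gamma N$. From now on the patterns are independent of $(\Theta,T,G)$, all entropies are conditioned on them, and
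$$\mathsf H(\mathsf O_{abc},\mathsf O_d)\le\kappa+\gamma,\tag{13}$$
where the subscripts name the rules.

**The ports do not mix.** Let $\Delta=\sum_p\mathsf H(T_p|G_p)$ and $h_a=\sum_p(2t_p-t_p^2)$. We show that
$$\mathsf H(\mathsf O_a)\ge h_a+c_1\Delta-O(\gamma),\tag{14}$$
where $c_1>0$ depends only on the $t_p$.

Let $Q,Q'$ be independent random sets of ports, each containing $p$ independently with probability $t_p$. Let $u,u'\in\{0,\dots,d\}$ be independent with $\Pr[u\ge p]=\Pr[u'\ge p]=t_p$. Then, for a constant $c_2>0$,
$$\mathsf H(\mathsf O_a)\overset{(a)}\ge\mathbb E\,\mathsf H(T_Q,G_{Q'})\overset{(b)}\ge\mathbb E\,\mathsf H(T_{\le u},G_{\le u'})+c_2\sum_p\mathsf I(T_p;T_{<p}|G_p).$$
Here $(a)$ applies (S) to each port in turn. For $(b)$, expand by the chain rule and condition on all earlier ports, first in $T$ and then in $G$. The last sum is the slack retained from the events $Q=Q'=\{p\}$.

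Put $e_u=\mathsf H(T_{\le u}|G)$ and $e'_u=\mathsf H(T_{\le u}|G_{\le u})\ge e_u$. By (10) and (12), $\mathsf H(T_{\le u},G_{\le u'})-\max\{u,u'\}+\gamma$ is at least $e_u$, $e'_u$, or $-e_u$ when $u'>u$, $u'=u$, or $u'<u$, respectively. With $t_{d+1}=0$, the average over $u'$ for $u\ge1$ is at least
$$(2t_u-1)e_u+(t_u-t_{u+1})(e'_u-e_u),$$
which is at least a positive constant times $e'_u$. Also $\mathbb E\max\{u,u'\}=h_a$. Finally, (12) gives $\mathsf H(G_{<p}|T_{<p})\le2e'_{p-1}+\gamma$, so
$$\mathsf H(T_p|G_p)\le\mathsf I(T_p;T_{<p}|G_p)+e'_p+2e'_{p-1}+\gamma.$$
This proves (14). From (12) we also have
$$\mathsf H(T)\ge d-\Delta-\gamma,\qquad\mathsf H(G_p|T_p)\le2\Delta+\gamma.\tag{15}$$

**Choice of $\eta$.** There are $3+|\mathcal C|$ kinds of switches. For $\omega\in\{0,1\}^{3+|\mathcal C|}$, let $\mathsf O^\omega$ be the observation (a)–(c) when each kind is active everywhere or nowhere, according to $\omega$. Let $Nh^\omega$ be its expected rank under a routing. Thus $\mathsf O^0=\mathsf O_a$ and $h^0=h_a$.

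Let $\omega$ have i.i.d. $\mathrm{Bern}(\eta)$ entries. By (S), $\mathsf H(\mathsf O_{abc})\ge\mathbb E\,\mathsf H(\mathsf O^\omega)$. Moreover, $h_0=\mathbb E\,h^\omega$, since each cell is affected by at most one switch of each kind. We claim that
$$\mathsf H(\mathsf O^\omega)\ge h^\omega-O(\Delta+\gamma),\tag{16}$$
with a constant that depends only on $d$.

To see this, split $\mathsf O^\omega$ by type, apply the chain rule, and condition each term on all of $T$ and $G$ of the smaller types. Within one type, the bits of $G$ are shown independently of each other and of the forms in $T$, with probabilities that depend only on the port. By (S), the term can only decrease if each $G_p$ is instead shown entirely or not at all, with the same probability. By (15), replacing every $G_p$ by $T_p$ then costs $O(\Delta+\gamma)$.

What remains is the entropy of linear forms in $T$ given other coordinates of $T$. This is at least their rank divided by $N$, minus $d-\mathsf H(T)$. The expected ranks sum to $Nh^\omega$, which proves (16).

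Fix a rational $\eta$ so small that the gain in (14), which has weight $(1-\eta)^{3+|\mathcal C|}$, outweighs the losses in (16). More precisely, choose it so that
$$\mathsf H(\mathsf O_{abc})-h_0\ge\tfrac12\big(\mathsf H(\mathsf O_a)-h_a\big)-O(\gamma)\ge\tfrac12c_1\Delta-O(\gamma).\tag{17}$$
Lemma 2 now fixes $\lambda$, $h_0$, $h_1$, and $\beta$.

**Extraction of a routing.** Suppose that no $\epsilon$ and $\alpha$ work. Then there is a sequence $\epsilon\to0$, with non-halting instances and codes, for which $\gamma\le\epsilon^2$. By (3), (13), and (17),
$$\Delta=O(\epsilon),\qquad\mathsf H(\mathsf O_a)\le h_a+O(\epsilon),$$
$$\mathsf H(\mathsf O_d|\mathsf O_{abc})\le\epsilon(h_1-\beta\Phi_0)+O(\epsilon^2).\tag{18}$$

Let $\mathsf O_{a,p}$ be the part of $\mathsf O_a$ on port $p$. Data processing gives
$$\sum_p\mathsf H(\mathsf O_{a,p})-\mathsf H(\mathsf O_a)\le\sum_p\mathsf H(T_p,G_p)-\mathsf H(T,G)\le\Delta+\gamma.$$
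By (S), each $\mathsf H(\mathsf O_{a,p})$ is at least $2t_p-t_p^2-o(1)$, so each equals $2t_p-t_p^2+o(1)$. Lemma 3 therefore applies to every port.

Generate the pairs $(\pi_p,b_p)$ conditionally independently, each from $(\Theta,T_p,G_p)$. Then (2) holds for a random $(\pi,b)$ that is independent of the patterns, and
$$\mathsf H(T|\pi,b)\ge d-o(1).\tag{19}$$

**Bound on the probes.** Fix $\epsilon_0\in(0,1)$ with $d\epsilon_0\le\beta\delta_0/2$. Let $\mathsf O'_d$ be the probes shown when $\epsilon$ is replaced by $\epsilon_0$. By (S), $\mathsf H(\mathsf O_d|\mathsf O_{abc})\ge(\epsilon/\epsilon_0)\,\mathsf H(\mathsf O'_d|\mathsf O_{abc})$ for $\epsilon\le\epsilon_0$.

Condition further on $(\pi,b)$. By (19), the last entropy is at least $1/N$ times the expected rank that the probes add to the forms (a)–(c), minus $o(1)$. A probe adds one to this rank if it lies outside the span of those forms and shares no cell with another probe. It shares a cell with probability at most $2|\mathcal C|\epsilon_0\le d\epsilon_0$. By Lemmas 1 and 2,
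$$\mathsf H(\mathsf O_d|\mathsf O_{abc})\ge\epsilon\big(h_1-\beta(\Phi_0-\delta_0)-d\epsilon_0-o(1)\big)\ge\epsilon\big(h_1-\beta\Phi_0+\tfrac12\beta\delta_0-o(1)\big).$$
This contradicts (18). ∎

## References

[1] O. Günlü, M. Bloch, R. F. Schaefer, and A. Yener, "Secure joint communication and sensing," arXiv:2202.10790, 2022. Extended version: *IEEE J. Sel. Areas Inf. Theory*, vol. 4, 2023.

[2] R. Ahlswede and N. Cai, "Transmission, identification and common randomness capacities for wire-tape channels with secure feedback from the decoder," in *General Theory of Information Transfer and Combinatorics*. Springer, 2006.

[3] B. Dai and Y. Luo, "An improved feedback coding scheme for the wire-tap channel," *IEEE Trans. Inf. Forensics Security*, vol. 14, 2019.

[4] G. Bassi, P. Piantanida, and S. Shamai, "The wiretap channel with generalized feedback: Secure communication and key generation," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

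[5] L. Czap, V. M. Prabhakaran, C. Fragouli, and S. Diggavi, "Secret communication over broadcast erasure channels with state-feedback," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[6] S. Yang, M. Kobayashi, P. Piantanida, and S. Shamai, "Secrecy degrees of freedom of MIMO broadcast channels with delayed CSIT," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[7] M. Mittelbach, R. F. Schaefer, M. Bloch, A. Yener, and O. Günlü, "Secure integrated sensing and communication under correlated Rayleigh fading," arXiv:2408.17050.

[8] H. Boche, A. Grigorescu, R. F. Schaefer, and H. V. Poor, "Characterization of the arithmetic complexity of the secrecy capacity of fast-fading Gaussian channels," arXiv:2501.11636.

[9] M. Xiao, "The uncomputability of quantum capacity," arXiv:2612.19998.

[10] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[11] L. Bowen, M. Chapman, and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

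[12] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "MIP\*=RE," arXiv:2001.04383.

[13] L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110.

[14] M. Bellare, O. Goldreich, and M. Sudan, "Free bits, PCPs, and nonapproximability—towards tight results," *SIAM J. Comput.*, vol. 27, 1998.

[15] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. Syst. Sci.*, vol. 43, 1991.

[16] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, vol. 43, 2006.

[17] M. de la Salle, "Orthogonalization of positive operator valued measures," *C. R. Math.*, vol. 360, 2022.

[18] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[19] E. Friedgut, G. Kalai, and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, vol. 29, 2002.

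[20] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.
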